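# Geometric Duality in Multiple Objective Mixed-Integer Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric duality pairs the faces of the primal and the dual image of a linear program with $q$ objectives. We extend it to problems whose closed upper image is a finite union of convex sets, the ordering cone having nonempty interior. Mixed-integer convex programs with bounded integer variables are of this kind. The dual image carries integer multiplicities and, unless the problem is polyhedral, its coordinates are rational functions of an infinitesimal. All weakly minimal faces, including unsupported and non-exposed ones, then take part in an order reversing bijection, and the dimensions of the affine hulls of corresponding faces add up to $q-1$.

## 1 Introduction

For a linear program with $q$ objectives, Heyde and Löhne [10] found an inclusion reversing bijection between the weakly minimal faces of the primal image and the maximal faces of the dual image, under which dimensions add up to $q-1$. An equivalent parametric version is discussed in [5], and other polyhedral ordering cones are treated in [7].

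The extensions beyond linear programming known to us keep only part of this statement. Heyde [9] treats convex problems, and Ararat, Tekgül and Ulus [1] give a direction-free variant. Their bijections are confined to exposed faces. The dimension formula fails there, and is replaced by a polarity of indicatrices under a second-order assumption. Non-exposed faces have been described by touching cones [20] and by lexicographic or more general orders [13, 19], rather than by faces of a dual image. For mixed-integer problems, geometric duality has been applied to the convex hull of the primal image [3], which discards the unsupported points. For finite image sets there is also a tropical theory, with a different notion of face [12].

In the present article we obtain the bijection and the dimension formula for all weakly minimal faces of a finite union of closed convex upper images. The ordering cone must have interior points, but no smoothness, boundedness or constraint qualification is needed. We keep the coupling function of [10] and change the dual image in two respects: its points have integer multiplicities, and its coordinates lie in the ordered field $\mathbb R(\varepsilon)$. The first change disappears for convex problems and the second for polyhedral ones. In particular, the theorem of [10] holds in its original form for all proper faces of a closed convex upper image, once the weights are taken from $\mathbb R(\varepsilon)$.

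Several ingredients come from elsewhere. Our faces extend those of Nef [15] for nonconvex polyhedra. Additivity of polarity for polyhedral cones is due to Lawrence [11]. Signed sums of polytopes, their faces and their fans belong to the theory of virtual polytopes [16, 17], and the polyhedral case of our theorem should be seen as a counterpart of that theory for upper images. Recovering a set from Euler characteristics is the theme of [18]. Infinitesimal weights encode lexicographic separation [8, 14], and were used by Che, Kim, Kojima and Ryan [4] to characterize Pareto optima. The main new tool is Theorem 2, which extends Lawrence's result to cones that need not be closed. It is needed because the cones of feasible directions of curved sets are not closed.

## 2 Preliminaries

We write $[\mathcal S]$ for the function that equals $1$ on a set $\mathcal S$ and $0$ elsewhere. The letter $I$ denotes a nonempty set of indices, and $\sigma_I:=(-1)^{|I|-1}$.

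Let $\mathbb F:=\mathbb R(\varepsilon)$ be the field of real rational functions. We put $\alpha>0$ if $\alpha(t)>0$ for all small real $t>0$. Thus finitely many equations and inequalities hold in $\mathbb F$ if and only if they hold whenever a sufficiently small $t>0$ is substituted for $\varepsilon$. We refer to this as *specialization*. We write $\alpha\gg\beta$ if $\alpha>m\beta$ for all $m\in\mathbb N$.

Every $x\in\mathbb F^n$ can be written as

$$x=\sum_{j=1}^r\alpha_jw^j,\qquad \alpha_1\gg\dots\gg\alpha_r>0,\qquad w^1,\dots,w^r\in\mathbb R^n\text{ linearly independent}.\tag{1}$$

Indeed, multiply by a positive common denominator, expand in increasing powers of $\varepsilon$, and let the $w^j$ be the coefficient vectors that are not in the span of their predecessors. For $a\in\mathbb R^n$, the sign of $a^Tx$ is that of the first nonzero number $a^Tw^j$.

A *cone* is a convex cone $\mathcal A\subseteq\mathbb R^n$ containing $0$, not necessarily closed. Its real dual cone is $\mathcal A^+$. Let $\mathcal A_{\mathbb F}$ be the set of finite combinations of points of $\mathcal A$ with nonnegative coefficients in $\mathbb F$, and let

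$$\mathcal A^\#:=\{w\in\mathbb F^n\mid w^Ta\ge0\text{ for all }a\in\mathcal A\}.$$

The letter $\mathcal Q$ is reserved for polyhedral cones. By Fourier–Motzkin elimination and specialization, $\mathcal Q_{\mathbb F}$ and $\mathcal Q^\#$ are described by the same finite systems of real inequalities as $\mathcal Q$ and $\mathcal Q^+$. Moreover,

$$\mathcal A_{\mathbb F}=\bigcup_{\mathcal Q\subseteq\mathcal A}\mathcal Q_{\mathbb F},\qquad \mathcal A^\#=\bigcap_{\mathcal Q\subseteq\mathcal A}\mathcal Q^\#.\tag{2}$$

It follows that $\mathcal A_{\mathbb F}\cap\mathbb R^n=\mathcal A$ and $(\mathcal A\cap\mathcal B)_{\mathbb F}=\mathcal A_{\mathbb F}\cap\mathcal B_{\mathbb F}$. Clearly $(\mathcal A+\mathcal B)_{\mathbb F}=\mathcal A_{\mathbb F}+\mathcal B_{\mathbb F}$ and $(\mathcal A+\mathcal B)^\#=\mathcal A^\#\cap\mathcal B^\#$.

We use the following theorem of Lawrence ([11], see also [2, Section IV.1]). For finitely many polyhedral cones $\mathcal Q_i\subseteq\mathbb R^n$ and integers $a_i$,

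$$\sum_ia_i[\mathcal Q_i]=0\quad\Longrightarrow\quad\sum_ia_i[\mathcal Q_i^+]=0.\tag{3}$$

Now let $\mathcal P\subseteq\mathbb R^q$ be a finite union of closed convex sets. For $y\in\mathcal P$, let $\mathcal T(y)$ be the family of all polytopes $\Delta\subseteq\mathbb R^q$ such that

$$y+t(\Delta-y)\subseteq\mathcal P\quad\text{for all small }t>0.$$

The *open faces* of $\mathcal P$ are the classes of points with the same family $\mathcal T(y)$. For an open face $\mathcal G$, let $\overline{\mathcal G}$ be the smallest superset of $\mathcal G$ that contains the endpoints of each of its open segments. We write $\mathcal F\preceq\mathcal G$ if $\mathcal F\subseteq\overline{\mathcal G}$.

For convex $\mathcal P$, the open faces turn out to be the relative interiors of the usual faces. For a union of polyhedra they are the faces of Nef, that is, the classes of points with the same local cone.

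## 3 Main result

Let $C\subseteq\mathbb R^q$ be a cone with $k:=(1,\dots,1)^T\in\operatorname{int}C$, for instance $C=\mathbb R^q_+$. Every cone with interior points satisfies this in suitable coordinates. We study

$$\text{(P)}\qquad \operatorname{Min}_C\Gamma[\mathcal X],\qquad \mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_N,$$

where each $\mathcal X_i$ is nonempty and convex, and $\Gamma:\mathcal X\to\mathbb R^q$ is $C$-convex on each $\mathcal X_i$. In a mixed-integer program, $i$ enumerates the feasible values of the integer variables. Put

$$\mathcal P_i:=\operatorname{cl}(\Gamma[\mathcal X_i]+C),\qquad \mathcal P_I:=\bigcap_{i\in I}\mathcal P_i,\qquad \mathcal P:=\bigcup_{i=1}^N\mathcal P_i=\operatorname{cl}(\Gamma[\mathcal X]+C).$$

Each $\mathcal P_I$ is closed and convex, and contains all large multiples of $k$. A point $y\in\mathcal P$ is *weakly $C$-minimal* if $(y-\operatorname{int}C)\cap\mathcal P=\emptyset$, which means $y\in\operatorname{bd}\mathcal P$. A face is weakly $C$-minimal if all its points are.

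For $y\in\mathbb R^q$ and $v\in\mathbb F^q$ we set, following [10],

$$c(v):=\Big(v_1,\dots,v_{q-1},1-\sum_{j=1}^{q-1}v_j\Big)^T,\qquad \varphi(y,v):=c(v)^Ty-v_q,$$

$$\mathcal H(v):=\{y\in\mathbb R^q\mid\varphi(y,v)=0\},\qquad \mathcal H^*(y):=\{v\in\mathbb F^q\mid\varphi(y,v)=0\}.$$

With $\hat y:=(y,1)$ and $\tilde v:=(c(v),-v_q)$ we have $\varphi(y,v)=\tilde v^T\hat y$.

For a nonempty closed convex set $\mathcal S\subseteq\mathbb R^q$, let $\hat{\mathcal S}$ be the closed cone generated by $\mathcal S\times\{1\}$. It consists of the positive multiples of these generators and the vectors $(d,0)$, where $d$ is a recession direction of $\mathcal S$. In particular, $\hat{\mathcal P}_I=\bigcap_{i\in I}\hat{\mathcal P}_i$. The *dual image* is the function

$$\mathbf D:=\sum_{I\subseteq\{1,\dots,N\}}\sigma_I[\mathcal D_I],\qquad \mathcal D_I:=\{v\in\mathbb F^q\mid\tilde v\in\hat{\mathcal P}_I^\#\}.$$

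The real points of $\mathcal D_I$ form the customary dual image $\{v\mid v_q\le\inf_{y\in\mathcal P_I}c(v)^Ty\}$ of $\mathcal P_I$.

Call $\mathcal S\subseteq\mathbb F^q$ *admissible* if it is the solution set of a possibly infinite system of non-strict affine inequalities with real coefficients. A *signed set* is an integer combination of finitely many functions $[\mathcal S]$ with $\mathcal S$ admissible. Its *support* is the set where it is nonzero. Its *dimension* is that of the affine hull of its support over $\mathbb F$.

For $y\in\mathbb R^q$ and admissible $\mathcal S$, define

$$[\mathcal S]^y:=\begin{cases}[\mathcal S\cap\mathcal H^*(y)]&\text{if }\varphi(y,\cdot)\ge0\text{ on }\mathcal S,\\0&\text{otherwise}.\end{cases}\tag{4}$$

This is the face in which $\mathcal H^*(y)$ supports $\mathcal S$ from above. By Lemma 4 below, (4) extends additively to signed sets, independently of their representation.

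The *upper faces* of $\mathbf D$ are the nonzero functions $\mathbf D^y$. We write $\mathbf G^*\preceq\mathbf F^*$ if $\mathbf G^*$ arises from $\mathbf F^*$ by finitely many operations (4). These notions depend on the function $\mathbf D$ alone. Finally, let

$$\Psi(\mathbf F^*):=\{y\in\mathbb R^q\mid\mathbf D^y=\mathbf F^*\}.$$

**Theorem 1.** *The function $\mathbf D$ depends only on $\mathcal P$, and $\mathbf D^y\ne0$ if and only if $y$ is a weakly $C$-minimal point of $\mathcal P$. The map $\Psi$ is a bijection from the upper faces of $\mathbf D$ onto the weakly $C$-minimal open faces of $\mathcal P$. Both families are partially ordered by $\preceq$, and*

$$\mathbf G^*\preceq\mathbf F^*\iff\Psi(\mathbf F^*)\preceq\Psi(\mathbf G^*).$$

*For every upper face $\mathbf F^*$, the set $\Psi(\mathbf F^*)$ is an open subset of the affine space $\bigcap_{v\in\operatorname{supp}\mathbf F^*}\mathcal H(v)$, and*

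$$\dim\mathbf F^*+\dim\Psi(\mathbf F^*)=q-1.$$

Section 5 contains the proof. We first specialize the theorem to polyhedral and to convex problems.

**Corollary 1.** *If all $\mathcal P_i$ are polyhedral, then Theorem 1 also holds with $\mathbb R$ in place of $\mathbb F$. There are finitely many open faces, and $\overline{\mathcal G}=\operatorname{cl}\mathcal G$ for each of them.*

**Proof.** The sets $\mathcal D_I$ and their faces are given by finitely many real inequalities. By specialization, a cell of the corresponding hyperplane arrangement is nonempty over $\mathbb F$ exactly if it is nonempty over $\mathbb R$. Its affine hull then has the same equations over both fields. Hence restriction to $\mathbb R^q$ is injective on the signed sets involved, commutes with (4), and preserves dimensions.

The family $\mathcal T(y)$ is determined by the indices $i$ with $y\in\mathcal P_i$ and by the constraints of these polyhedra that are active at $y$. So there are finitely many open faces, and each is a finite union of relatively open polyhedra. This gives $\overline{\mathcal G}=\operatorname{cl}\mathcal G$. $\square$

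For example, let $C=\mathbb R^q_+$, $\Gamma(x)=Mx$ and $\mathcal X_i=\{x\mid A_ix\ge b_i\}$. By linear programming duality, $v\in\mathbb R^q$ belongs to $\mathcal D_I$ exactly if there are $(u^i,c^i)\ge0$, $i\in I$, with

$$A_i^Tu^i=M^Tc^i,\qquad\sum_{i\in I}c^i=c(v),\qquad\sum_{i\in I}b_i^Tu^i\ge v_q.$$

For $N=1$ this is the dual image of [10].

Let $K:=\{(0,\dots,0,\lambda)^T\mid\lambda\in\mathbb F,\ \lambda\ge0\}$. Faces of a convex set $\mathcal D\subseteq\mathbb F^q$ are defined as usual, with scalars from $\mathbb F$. A face is *$K$-maximal* if $(v+K)\cap\mathcal D=\{v\}$ for each of its points $v$.

**Corollary 2.** *Let $\mathcal P$ be convex and let $\mathcal D:=\{v\in\mathbb F^q\mid\tilde v\in\hat{\mathcal P}^\#\}$. Then*

$$\mathcal G^*\mapsto\bigcap_{v\in\mathcal G^*}\mathcal H(v)\cap\mathcal P$$

*is an inclusion reversing bijection from all $K$-maximal proper faces of $\mathcal D$ onto all proper faces of $\mathcal P$, exposed or not. The dimensions of corresponding faces, over $\mathbb F$ and $\mathbb R$ respectively, add up to $q-1$.*

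**Proof.** We may take $N=1$. Then $\mathbf D^y=[\mathcal D\cap\mathcal H^*(y)]$ for $y\in\mathcal P$. Let $\mathcal G(y)$ be the smallest face of $\mathcal P$ containing $y$. If $v\in\mathcal D$ and $\varphi(y,v)=0$, then $\varphi(\cdot,v)$ vanishes on $\mathcal G(y)$. Hence, for $y,y'\in\operatorname{bd}\mathcal P$,

$$y'\in\mathcal G(y)\quad\Longrightarrow\quad\mathcal D\cap\mathcal H^*(y)\subseteq\mathcal D\cap\mathcal H^*(y').\tag{5}$$

Thus $\operatorname{ri}\mathcal G(y)\subseteq\Psi(\mathbf D^y)$. Equality holds because $\Psi(\mathbf D^y)$ is a subset of $\mathcal P$ that is open in its affine hull.

The inclusion on the right of (5) gives $\mathbf D^y=(\mathbf D^{y'})^y$, so Theorem 1 yields the converse of (5). The stated map therefore sends $\mathcal D\cap\mathcal H^*(y)$ to $\mathcal G(y)$, and it has the asserted properties on faces of this form. These faces are proper and $K$-maximal, since $\varphi(y,v)$ is strictly decreasing in $v_q$. It remains to show that there are no others.

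For $v\in\mathcal D$ let $Z(v):=\{a\in\hat{\mathcal P}\mid\tilde v^Ta=0\}$. We claim that, if $u\in\mathbb F^{q+1}$ is orthogonal to $Z(v)$, then

$$\tilde v-\delta u\in\hat{\mathcal P}^\#\quad\text{for some }\delta\in\mathbb F\text{ with }0<\delta<1.\tag{6}$$

Write $\tilde v$ as in (1). For $a\in\hat{\mathcal P}\setminus Z(v)$, the value $\tilde v^Ta$ exceeds a positive real multiple of $\alpha_r$. So it suffices to choose $\delta$ with $\alpha_r\gg\delta|u_l|$ for all $l$.

Let $\mathcal G^*$ be a $K$-maximal proper face, and choose $v\in\mathcal G^*$ with $\dim Z(v)$ minimal. We have $Z(\frac{v+v'}2)=Z(v)\cap Z(v')$, and every set $Z(\cdot)$ is the intersection of $\hat{\mathcal P}$ with its own span. Hence $Z(v)\subseteq Z(v')$ for all $v'\in\mathcal G^*$.

If the last coordinate vanished on $Z(v)$, then (6) with $u=(0,\dots,0,1)$ would contradict $K$-maximality. So $\operatorname{ri}Z(v)$ contains a point $\hat y$ with $y\in\mathcal P$, and $\mathcal G^*\subseteq\mathcal D\cap\mathcal H^*(y)$. Conversely, let $v'\in\mathcal D\cap\mathcal H^*(y)$. Then $\tilde v'$ is orthogonal to $Z(v)$, and (6) gives $v'':=(v-\delta v')/(1-\delta)\in\mathcal D$. Since $v=\delta v'+(1-\delta)v''$, we get $v'\in\mathcal G^*$. $\square$

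For a feasible linear problem, the two corollaries together give [10, Theorem 1].

**Remark.** For real $v$, the number $1-\mathbf D(v)$ is the Euler characteristic of the nerve of the convex sets $\{y\in\mathcal P_i\mid c(v)^Ty<v_q\}$. Thus $\mathbf D$ records the topology of all sublevel sets of a weighted sum, and not only its optimal value.

If $\mathcal P$ is not convex, no ordinary set can be supported from above by all hyperplanes $\mathcal H^*(y)$ with $y\in\operatorname{bd}\mathcal P$. Indeed, there are $y^1,y^2\in\operatorname{bd}\mathcal P$ whose midpoint is outside $\mathcal P$. Then $y=\frac12(y^1+y^2)+sk\in\operatorname{bd}\mathcal P$ for some $s>0$. Wherever $\varphi(y^1,\cdot)$ and $\varphi(y^2,\cdot)$ are nonnegative, we have $\varphi(y,\cdot)\ge s$.

## 4 Examples

In all three examples, $C=\mathbb R^q_+$.

**Example 1.** Let $\Gamma[\mathcal X]=\{(0,3),(2,2),(3,0)\}$. The boundary of $\mathcal P$ is a staircase with six edges and five vertices. Its edges correspond, in their natural order, to the points

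$$(1,0),\quad(0,3),\quad(1,2),\quad(0,2),\quad(1,3),\quad(0,0).$$

Its vertices correspond to the five segments joining consecutive points of this list. The three nondominated points give closed segments of multiplicity $1$. The corners $(2,3)$ and $(3,2)$ give open segments of multiplicity $-1$. In particular, the unsupported point $(2,2)$ is dual to the segment from $(1,2)$ to $(0,2)$.

**Example 2.** Let $\Gamma[\mathcal X]$ be the closed unit disc. The ray $\{-1\}\times[0,\infty)$ is a face of $\mathcal P$, dual to the point $(1,-1)$. Its endpoint $(-1,0)$ is a non-exposed face, dual to the one-dimensional face

$$\{(1-\eta,\ \eta-1)\mid\eta\in\mathbb F,\ 1\gg\eta\ge0\}.$$

Both dual faces have $(1,-1)$ as their only real point. With real weights, therefore, both the bijection and the dimension formula fail.

**Example 3.** Let $\Gamma[\mathcal X]$ consist of $(0,-1,0,-1)$, $(0,-1,-1,0)$ and $(-1,0,0,-1)$. Let $\Sigma_J$ be the simplex of all $v$ with $v_4=0$, $c(v)\ge0$ and $c_j(v)=0$ for $j\notin J$. The two terms $[\Sigma_{1234}]$ in $\mathbf D^0$ cancel, leaving

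$$\mathbf D^0=[\Sigma_{13}]+[\Sigma_{14}]+[\Sigma_{23}]-[\Sigma_{134}]-[\Sigma_{123}].$$

The support lies in two triangles, but its affine hull has dimension $3$. Hence $\{0\}$ is an open face of $\mathcal P$. This is why the dimension of a signed set has to be measured by its affine hull.

## 5 Proof of the main result

We first extend (3) to arbitrary cones, and then apply the extension to the local cones of $\mathcal P$. Call a subset of $\mathbb F^n$ *elementary* if it is a finite Boolean combination of sets $\{x\mid a^Tx\ge0\}$ with $a\in\mathbb R^n$. The first two lemmas restate known facts on lexicographic orders [8, 14], and the third is Groemer's criterion [6]. We include the short proofs.

**Lemma 1.** *A family of elementary sets with the finite intersection property has a common point. Consequently, every cover of an elementary set by elementary sets has a finite subcover.*

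**Proof.** Extend the family to an ultrafilter of the Boolean algebra of elementary sets. Let $\Pi$ be the set of all $a\in\mathbb R^n$ for which $\{x\mid a^Tx\ge0\}$ belongs to the ultrafilter. Then $\Pi$ is a cone and $\Pi\cup-\Pi=\mathbb R^n$.

Put $V_0:=\mathbb R^n$. As long as $V_j\not\subseteq\Pi$, choose a nonzero $w^j\in V_j$ that is nonnegative on $\Pi\cap V_j$, and put $V_{j+1}:=V_j\cap(w^j)^\perp$. The process stops with $V_r\subseteq\Pi$. A vector $a\in V_j\setminus V_{j+1}$ belongs to $\Pi$ exactly if $a^Tw^j>0$. Hence $x:=\sum_{j<r}\varepsilon^jw^j$ satisfies $a^Tx\ge0$ exactly for $a\in\Pi$. So $x$ lies in every member of the ultrafilter. $\square$

**Lemma 2.** *If $\mathcal A$ is a cone and $z\in\mathbb R^n\setminus\mathcal A$, then $w^Tz<0$ for some $w\in\mathcal A^\#$. Hence $\mathcal A^\#\subseteq\mathcal B^\#$ implies $\mathcal B\subseteq\mathcal A$.*

**Proof.** The elementary sets $\{w\in\mathcal Q^\#\mid w^Tz<0\}$, $\mathcal Q\subseteq\mathcal A$, are nonempty by Farkas' lemma. They form a family closed under finite intersections. Apply Lemma 1 and (2). $\square$

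**Lemma 3.** *Let $\mathfrak S$ be a family of nonempty sets that is closed under finite intersections. Suppose that $\mu:\mathfrak S\to\mathbb Z$ satisfies*

$$\mu(S)=\sum_I\sigma_I\,\mu\Big(\bigcap_{i\in I}S_i\Big)$$

*whenever $S\in\mathfrak S$ is a finite union of sets $S_i\in\mathfrak S$. Then every integer relation $\sum_ja_j[S'_j]=0$ in $\mathfrak S$ implies $\sum_ja_j\mu(S'_j)=0$.*

**Proof.** Pass to the finite family of intersections of the $S'_j$. Whenever a set in the relation is a union of smaller members, replace it by inclusion and exclusion. This changes neither sum, and eventually no such set remains.

Suppose that some coefficient is then nonzero. Take a maximal set $S$ with nonzero coefficient and a point of $S$ that lies in no smaller member. Every member containing this point contains $S$. So the relation fails at that point, a contradiction. $\square$

**Theorem 2.** *For finitely many cones $\mathcal A_i\subseteq\mathbb R^n$, closed or not, and integers $a_i$,*

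$$\sum_ia_i[(\mathcal A_i)_{\mathbb F}]=0\iff\sum_ia_i[\mathcal A_i^\#]=0.$$

**Proof.** In each direction we verify the hypothesis of Lemma 3.

($\Rightarrow$) Fix $w\in\mathbb F^n$ and put $\mu(\mathcal A_{\mathbb F}):=[\mathcal A^\#](w)$. Suppose that $\mathcal A_{\mathbb F}=\bigcup_i(\mathcal A_i)_{\mathbb F}$, and write $\mathcal A_I$ for the intersections. Choose a finite set $W\subseteq\mathcal A$ as follows. For each of the cones $\mathcal A,\mathcal A_I$ on which $w$ takes a negative value, $W$ contains a point of that cone where it does so. Let $\mathcal Q$ be the cone generated by $W$.

By (2) and Lemma 1, $\mathcal Q$ is covered by finitely many polyhedral cones, each contained in some $\mathcal A_i$. For each $i$, add up those assigned to $\mathcal A_i$ and the cone generated by $W\cap\mathcal A_i$, and intersect the sum with $\mathcal Q$. This gives polyhedral cones $\mathcal Q_i$ with

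$$\mathcal Q=\bigcup_i\mathcal Q_i,\qquad W\cap\mathcal A_I\subseteq\mathcal Q_I:=\bigcap_{i\in I}\mathcal Q_i\subseteq\mathcal A_I.$$

By (3) and specialization, $[\mathcal Q^\#](w)=\sum_I\sigma_I[\mathcal Q_I^\#](w)$. By the choice of $W$, no term changes when $\mathcal Q,\mathcal Q_I$ are replaced by $\mathcal A,\mathcal A_I$.

($\Leftarrow$) Fix $x\in\mathbb F^n$ and put $\mu(\mathcal A^\#):=[\mathcal A_{\mathbb F}](x)$. This is well defined by Lemma 2. Suppose that $\mathcal A^\#=\bigcup_i\mathcal A_i^\#$, so that $\mathcal A\subseteq\mathcal A_i$. With $\mathcal A^I:=\sum_{i\in I}\mathcal A_i$ we have $\bigcap_{i\in I}\mathcal A_i^\#=(\mathcal A^I)^\#$.

Choose $\mathcal Q_i\subseteq\mathcal A_i$ so large that their sums $\mathcal Q^I$ satisfy $x\in(\mathcal Q^I)_{\mathbb F}$ whenever $x\in(\mathcal A^I)_{\mathbb F}$. The elementary set $\bigcup_i\mathcal Q_i^\#$ contains $\mathcal A^\#$. By (2) and Lemma 1, it contains $\mathcal Q^\#$ for some $\mathcal Q\subseteq\mathcal A$. Enlarge $\mathcal Q$ within $\mathcal A$ so that $x\in\mathcal Q_{\mathbb F}$ if $x\in\mathcal A_{\mathbb F}$, and replace $\mathcal Q_i$ by $\mathcal Q_i+\mathcal Q\subseteq\mathcal A_i$.

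Now $\mathcal Q^\#=\bigcup_i\mathcal Q_i^\#$, whence $[\mathcal Q^+]=\sum_I\sigma_I[(\mathcal Q^I)^+]$. By (3), the bipolar theorem and specialization,

$$[\mathcal Q_{\mathbb F}](x)=\sum_I\sigma_I[(\mathcal Q^I)_{\mathbb F}](x).$$

No term changes when $\mathcal Q,\mathcal Q^I$ are replaced by $\mathcal A,\mathcal A^I$. $\square$

From now on $n=q+1$. Let $\mathfrak G$ be the additive group generated by the functions $[\mathcal A_{\mathbb F}]$. By Theorem 2, the rule $[\mathcal A_{\mathbb F}]\mapsto[\mathcal A^\#]$ extends to an injective additive map $f\mapsto f^\#$ on $\mathfrak G$. For $f\in\mathfrak G$ and $z\in\mathbb R^{q+1}$, put

$$f^\flat(v):=f^\#(\tilde v),\qquad f_z(x):=f(z+\delta x)\quad\text{for all small }\delta>0\text{ in }\mathbb F.$$

The next lemma shows in particular that $f_z$ exists.

**Lemma 4.**

(i) *The function $[\mathcal A_{\mathbb F}]_z$ equals $[(\mathcal A+\mathbb Rz)_{\mathbb F}]$ if $z\in\mathcal A$, and $0$ otherwise.*

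(ii) *The rule (4) extends additively to signed sets.*

(iii) *If $\mathcal A$ contains $C\times\{0\}$ and some point $\hat y^0$, then $f=[\mathcal A_{\mathbb F}]$ satisfies $(f^\flat)^y=(f_{\hat y})^\flat$ for all $y\in\mathbb R^q$.*

**Proof.** (i) Let $z\in\mathcal A$. If $x=a+\lambda z$ with $a\in\mathcal A_{\mathbb F}$, then $z+\delta x=\delta a+(1+\delta\lambda)z\in\mathcal A_{\mathbb F}$ for small $\delta$. Conversely, $z+\delta x\in\mathcal A_{\mathbb F}$ implies $x\in\mathcal A_{\mathbb F}+\mathbb Fz$. If $z\notin\mathcal A$, the vector $w$ of Lemma 2 satisfies $w^T(z+\delta x)<0$ for small $\delta$.

(ii) Let $\sum_ia_i[\mathcal S_i]=0$ with admissible sets $\mathcal S_i$. Put

$$\mathcal A_i:=\{z\in\mathbb R^{q+1}\mid\tilde v^Tz\ge0\text{ for all }v\in\mathcal S_i\}.$$

Every real affine function of $v$ has the form $\tilde v^Tz$, so $\mathcal S_i=\{v\mid\tilde v\in\mathcal A_i^\#\}$. The vectors $\tilde v$ form the hyperplane $\kappa^Tw=1$, where $\kappa:=(k,0)\in\mathcal A_i$. By homogeneity,

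$$\sum_ia_i\big([\mathcal A_i^\#]-[(\mathcal A_i+\mathbb R\kappa)^\#]\big)=0.$$

Apply the additive map $f^\#\mapsto(f_{\hat y})^\flat$. By (i), the subtracted terms are sent to zero. The term $[\mathcal A_i^\#]$ is sent to $[\mathcal S_i\cap\mathcal H^*(y)]$ if $\hat y\in\mathcal A_i$, and to zero otherwise. Thus $\sum_ia_i[\mathcal S_i]^y=0$.

(iii) Let $(c,s)\in\mathcal A^\#$. As $k\in\operatorname{int}C$, there is a real $\rho>0$ with $k^Tc\ge\rho|c_j|$ for all $j$. Since also $\hat y^0\in\mathcal A$, we conclude:

$$\text{every element of }\mathcal A^\#\text{ is a positive multiple of some }\tilde v,\text{ or is }(0,s)\text{ with }s\ge0.\tag{7}$$

By (7) and Lemma 2, $\varphi(y,\cdot)\ge0$ on $\{v\mid\tilde v\in\mathcal A^\#\}$ if and only if $\hat y\in\mathcal A$. Now compare (4) with (i). $\square$

**Lemma 5.** *If a polyhedral cone $\mathcal Q$ is covered by finitely many closed cones $\mathcal A_i$, then $\mathcal Q_{\mathbb F}\subseteq\bigcup_i(\mathcal A_i)_{\mathbb F}$.*

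**Proof.** Write $x\in\mathcal Q_{\mathbb F}$ as in (1). Put $x^0:=0$ and $x^j:=x^{j-1}+t_jw^j$. We choose the real numbers $t_j>0$ successively so small that $x^j$ lies in no $\mathcal A_i$ that misses $x^{j-1}$, and that each linear form defining $\mathcal Q$ that is nonzero at $x^{j-1}$ keeps its sign.

These forms have the same signs at $x^r$ as at $x$. Hence $x^r\in\mathcal Q$, and $x^r\in\mathcal A_i$ for some $i$. This cone contains all the $x^j$. With $\alpha_{r+1}/t_{r+1}:=0$ we have

$$x=\sum_{j=1}^r\Big(\frac{\alpha_j}{t_j}-\frac{\alpha_{j+1}}{t_{j+1}}\Big)x^j,\tag{8}$$

and all coefficients are positive. $\square$

We now turn to $\mathcal P$. Put $I(y):=\{i\mid y\in\mathcal P_i\}$ and

$$\tau:=\Big[\bigcup_i(\hat{\mathcal P}_i)_{\mathbb F}\Big]=\sum_I\sigma_I[(\hat{\mathcal P}_I)_{\mathbb F}],\qquad T(y):=\bigcup_{i\in I(y)}(\hat{\mathcal P}_i+\mathbb R\hat y)_{\mathbb F}.$$

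Then $\mathbf D=\tau^\flat$. Writing $\tau_y$ for $\tau_{\hat y}$, we obtain from Lemma 4

$$\tau_y=[T(y)]=\sum_{I\subseteq I(y)}\sigma_I[(\hat{\mathcal P}_I+\mathbb R\hat y)_{\mathbb F}],\qquad \mathbf D^y=(\tau_y)^\flat.\tag{9}$$

For $y,y'\in\mathbb R^q$ let $y_t:=y+t(y'-y)$. If $y\in\mathcal P_I$, the identity $\hat y_t=(1-t)\hat y+t\hat y'$ shows that

$$\hat y'\in\hat{\mathcal P}_I+\mathbb R\hat y\iff y_t\in\mathcal P_I\text{ for some, and then for all small, real }t>0.\tag{10}$$

**Lemma 6.** *For $y,y'\in\mathbb R^q$ and all small real $t>0$, we have $\tau_{y_t}=(\tau_y)_{\hat y'}$ and $\mathbf D^{y_t}=(\mathbf D^y)^{y'}$.*

**Proof.** Compare the terms with index $I$ in the first equation. If $y\notin\mathcal P_I$, both vanish, since $\mathcal P_I$ is closed. Both also vanish if $y\in\mathcal P_I$ and the conditions in (10) fail. Otherwise $y_{2t}\in\mathcal P_I$ for small $t$. Then $-\hat y=\hat y_{2t}-2\hat y_t$ gives

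$$\hat{\mathcal P}_I+\mathbb R\hat y_t=\hat{\mathcal P}_I+\mathbb R\hat y+\mathbb R\hat y',$$

so the terms agree by Lemma 4(i). The second equation follows from Lemma 4(iii). $\square$

**Lemma 7.** *For $y,y'\in\mathcal P$, we have $\mathcal T(y)=\mathcal T(y')$ if and only if $T(y)=T(y')$.*

**Proof.** We first show, for a polytope $\Delta$, that

$$\Delta\in\mathcal T(y)\iff\hat\Delta_{\mathbb F}\subseteq T(y).\tag{11}$$

Let $\Delta\in\mathcal T(y)$. For small $t>0$, the polytope $\Delta':=y+t(\Delta-y)$ is covered by the $\mathcal P_i$ with $i\in I(y)$. Lemma 5 and the inclusion $\hat\Delta\subseteq\hat\Delta'+\mathbb R\hat y$ give $\hat\Delta_{\mathbb F}\subseteq T(y)$.

Conversely, let $\hat\Delta_{\mathbb F}\subseteq T(y)$. By (2) and Lemma 1, $\Delta$ is a finite union of polytopes, each of which generates a subcone of $\hat{\mathcal P}_i+\mathbb R\hat y$ for some $i\in I(y)$. Applying (10) to their vertices gives $\Delta\in\mathcal T(y)$. This proves (11), and with it the "if" part.

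Now let $\mathcal T(y)=\mathcal T(y')$. Take a polytope $\Delta_0$ with $y,y'$ in its interior, and put $B:=(\hat\Delta_0)_{\mathbb F}$. By (2) and (11), $T(y)\cap B$ is the union of the sets $\hat\Delta_{\mathbb F}$ with $\Delta\in\mathcal T(y)$ and $\Delta\subseteq\Delta_0$. Hence $T(y)\cap B=T(y')\cap B=:U$. For $x\in\mathbb F^{q+1}$ and small $\delta>0$,

$$x\in T(y)\iff\hat y+\delta x\in U\iff\hat y+\hat y'+\delta x\in U.$$

The first step uses the invariance of $T(y)$ under $\mathbb F\hat y$, and the second that of $T(y')$ under $\mathbb F\hat y'$. The last condition is symmetric in $y$ and $y'$, so $T(y)=T(y')$. $\square$

For $y\in\mathcal P$ define

$$L(y):=\{z\in\mathbb R^{q+1}\mid T(y)+\mathbb Fz=T(y)\},\qquad E(y):=\{y'\in\mathbb R^q\mid\hat y'\in L(y)\}.$$

The set $L(y)$ is a subspace containing $\hat y$. So $E(y)$ is an affine space of dimension $\dim L(y)-1$.

**Lemma 8.** *The open face $\mathcal F$ containing $y$ is an open subset of $E(y)$.*

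**Proof.** By Lemma 7, the sets $T$, $L$ and $E$ are constant on $\mathcal F$. Hence $\mathcal F\subseteq E:=E(y)$. For $y'\in E$ we have $(\tau_y)_{\hat y'}=\tau_y$, so $y_t\in\mathcal F$ for small $t$ by Lemmas 6 and 7. Thus, from any point of $\mathcal F$, sufficiently short steps in a given direction of $V:=E-y$ stay in $\mathcal F$. We have to make this uniform in the direction.

Write $x\in V_{\mathbb F}\setminus\{0\}$ as in (1). Every real vector orthogonal to $x$ is orthogonal to all $w^j$, so $w^j\in V$. Starting from $y^0:=y$, choose successively

$$y^j=y^{j-1}+t_jw^j\in\mathcal F,\qquad t_j>0,\qquad I(y^j)\subseteq I(y^{j-1}).$$

Let $y'$ lie in the relative interior of the simplex with vertices $y^0,\dots,y^r$. For $i\in I(y^r)$ this simplex is contained in $\mathcal P_i$. Hence $\hat y'-\lambda\hat y^r\in\hat{\mathcal P}_i$ for some $\lambda>0$, and $\hat{\mathcal P}_i+\mathbb R\hat y'\supseteq\hat{\mathcal P}_i+\mathbb R\hat y^r$. It follows that $T(y')\supseteq T(y^r)=T(y)$.

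The combinations of $y^1-y,\dots,y^r-y$ with positive coefficients in $\mathbb F$ form an elementary set, which contains $x$ by (8). By Lemma 1, finitely many such sets cover $V_{\mathbb F}\setminus\{0\}$. The relative interiors of the associated simplices then cover a punctured neighbourhood of $y$ in $E$. Thus $T(y')\supseteq T(y)$ for all $y'\in E$ near $y$.

For $y'\in E$ near $y$ we also have $I(y')\subseteq I(y)$, and therefore $T(y')\subseteq T(y)+\mathbb F\hat y'=T(y)$. So these points belong to $\mathcal F$. $\square$

**Lemma 9.** *For $y\in\mathcal P$, the support of $(\tau_y)^\#$ spans the orthogonal complement of $L(y)$ in $\mathbb F^{q+1}$.*

**Proof.** If $z\in L(y)$, then $T(y)$ is the union of the sets $(\hat{\mathcal P}_i+\mathbb R\hat y+\mathbb Rz)_{\mathbb F}$, $i\in I(y)$. Inclusion and exclusion expresses $\tau_y$ through cones containing $\pm z$. Hence the support of $(\tau_y)^\#$ lies in $z^\perp$.

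Conversely, suppose that the support lies in $z^\perp$ for some real $z$. Multiplying $(\tau_y)^\#$ by $[z^\perp]$ and using (9), we get

$$(\tau_y)^\#=\sum_{I\subseteq I(y)}\sigma_I[(\hat{\mathcal P}_I+\mathbb R\hat y+\mathbb Rz)^\#].$$

By Theorem 2, $\tau_y$ is a combination of functions invariant under $\mathbb Fz$. So $z\in L(y)$.

It remains to see that the span of the support is generated by real vectors. Write a point of the support as in (1). Doubling one coefficient $\alpha_j$ does not change the sign of its product with any real vector, and so does not affect membership in any set $\mathcal A^\#$. The new point is again in the support. Hence the span contains each $w^j$. $\square$

**Proof of Theorem 1.** (a) The set $\bigcup_i\hat{\mathcal P}_i$ is the closure of $\mathbb R_+(\mathcal P\times\{1\})$. By (2) and Lemma 5, the support of $\tau$ is the union of all $\mathcal Q_{\mathbb F}$ with $\mathcal Q$ contained in this closure. Hence $\tau$ and $\mathbf D=\tau^\flat$ depend only on $\mathcal P$.

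(b) Let $y\in\mathcal P$. By (9),

$$(\tau_y)^\#=\sum_{I\subseteq I(y)}\sigma_I[\hat{\mathcal P}_I^\#\cap\hat y^\perp].$$

This function equals $1$ at the origin and is invariant under positive scaling. By (7), every other point of its support is a positive multiple of some $\tilde v$. Hence $\mathbf D^y$ and $(\tau_y)^\#$ determine each other. For $y,y'\in\mathcal P$, Theorem 2 and Lemma 7 now give

$$\mathbf D^y=\mathbf D^{y'}\iff T(y)=T(y')\iff\mathcal T(y)=\mathcal T(y').$$

(c) If $y\notin\mathcal P$, then $\mathbf D^y=0$ by (9). Let $y\in\mathcal P$. By (b), $\mathbf D^y=0$ means $(\tau_y)^\#=[\{0\}]$, that is, $T(y)=\mathbb F^{q+1}$. By (11), this implies $y\in\operatorname{int}\mathcal P$.

Conversely, if $y\in\operatorname{int}\mathcal P$, then $y-tk\in\mathcal P_i$ for some $i$ and some $t>0$. Hence $y\in\operatorname{int}\mathcal P_i$ and $T(y)=\mathbb F^{q+1}$. Thus $\mathbf D^y\neq0$ exactly for $y\in\operatorname{bd}\mathcal P$. Together with (b), this shows that $\Psi$ is a bijection as claimed.

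(d) Let $\mathbf F^*=\mathbf D^y\ne0$. By (b), the support of $(\tau_y)^\#$ has the same span as $\{\tilde v\mid v\in\operatorname{supp}\mathbf F^*\}$. Lemma 9 therefore yields

$$E(y)=\bigcap_{v\in\operatorname{supp}\mathbf F^*}\mathcal H(v),\qquad \dim\mathbf F^*+1=q+1-\dim L(y).$$

By Lemma 8, $\Psi(\mathbf F^*)$ is open in $E(y)$ and has dimension $\dim L(y)-1$. The dimension formula follows.

(e) Let $\mathcal F=\Psi(\mathbf F^*)$ and $\mathcal G=\Psi(\mathbf G^*)$. Write $\mathcal F\to\mathcal G$ if $\mathbf G^*=(\mathbf F^*)^{y'}$ for some $y'$. For any fixed $y\in\mathcal F$, Lemma 6 shows that this holds exactly if there is a $y'$ with $y_t\in\mathcal G$ for all small $t>0$. The same lemma shows that (4) turns an upper face into an upper face or into zero. Hence $\mathbf G^*\preceq\mathbf F^*$ means that there is a chain $\mathcal F\to\dots\to\mathcal G$.

Let $U$ be the union of all $\mathcal F$ admitting such a chain. Induction on the length of the chain gives $\mathcal G\subseteq U\subseteq\overline{\mathcal G}$. Let $y$ be an endpoint of an open segment in $U$. Then $y\in\operatorname{bd}\mathcal P$, and by Lemma 6 an initial part of the segment lies in a single open face $\mathcal F'\subseteq U$. The open face $\mathcal F$ containing $y$ satisfies $\mathcal F\to\mathcal F'$, so $y\in U$. Therefore $U=\overline{\mathcal G}$, which proves that $\mathbf G^*\preceq\mathbf F^*$ is equivalent to $\mathcal F\preceq\mathcal G$.

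Both relations are thus reflexive and transitive. Finally, $\mathcal F\to\mathcal G$ implies $\operatorname{aff}\mathcal F\subseteq\operatorname{aff}\mathcal G$, and by Lemma 8 equality forces $\mathcal F=\mathcal G$. This proves antisymmetry. $\square$

## References

[1] Ararat, Ç.; Tekgül, S.; Ulus, F.: Geometric duality results and approximation algorithms for convex vector optimization problems, *SIAM J. Optim.* **33**, (2023); arXiv:2108.07053

[2] Barvinok, A.: *A Course in Convexity*, American Mathematical Society, Providence, 2002

[3] Bökler, F.; Parragh, S. N.; Sinnl, M.; Tricoire, F.: An outer approximation algorithm for multi-objective mixed-integer linear and non-linear programming, arXiv:2103.16647

[4] Che, Y.-K.; Kim, J.; Kojima, F.; Ryan, C. T.: "Near" weighted utilitarian characterizations of Pareto optima, *Econometrica* **92**, (2024)

[5] Dörfler, D.; Löhne, A.: Geometric duality and parametric duality for multiple objective linear programs are equivalent, arXiv:1803.05546

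[6] Groemer, H.: On the extension of additive functionals on classes of convex sets, *Pacific J. Math.* **75**, (1978), 397-410

[7] Hamel, A. H.; Löhne, A.; Rudloff, B.: Benson type algorithms for linear vector optimization and applications, *J. Global Optim.* **59**, (2014), 811-836

[8] Hausner, M.; Wendel, J. G.: Ordered vector spaces, *Proc. Amer. Math. Soc.* **3**, (1952), 977-982

[9] Heyde, F.: Geometric duality for convex vector optimization problems, *J. Convex Anal.* **20**, (2013); arXiv:1109.3592

[10] Heyde, F.; Löhne, A.: Geometric duality in multiple objective linear programming, *SIAM J. Optim.* **19**, (2008), 836-845 (cited with the numbering of the 2006 preprint)

[11] Lawrence, J.: Valuations and polarity, *Discrete Comput. Geom.* **3**, (1988), 307-324

[12] Loho, G.; Smith, B.: Face posets of tropical polyhedra and monomial ideals, arXiv:1909.01236

[13] Martínez-Legaz, J. E.: Lexicographical characterization of the faces of convex sets, *Acta Math. Vietnam.* **22**, (1997), 207-211

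[14] Martínez-Legaz, J. E.; Singer, I.: Lexicographical separation in $\mathbb R^n$, *Linear Algebra Appl.* **90**, (1987), 147-163

[15] Nef, W.: *Beiträge zur Theorie der Polyeder*, Herbert Lang, Bern, 1978

[16] Panina, G. Yu.; Streinu, I.: Virtual polytopes, *Russian Math. Surveys* **70**, (2015), 1105-1165

[17] Pukhlikov, A. V.; Khovanskii, A. G.: Finitely additive measures of virtual polytopes, *St. Petersburg Math. J.* **4**, (1993), 337-356

[18] Schapira, P.: Tomography of constructible functions, Lecture Notes in Computer Science 948, Springer, (1995), 427-435

[19] Scott, M. S.: Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775

[20] Weis, S.: Duality of non-exposed faces, *J. Convex Anal.* **19**, (2012); arXiv:1107.2319
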